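\documentclass[twocolumn,10pt,prl,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\openone}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\pr}[1]{\lvert#1\rangle\!\langle#1\rvert}
\newcommand{\kk}[1]{\lvert#1\rangle\!\rangle}
\newcommand{\pp}[1]{\lvert#1\rangle\!\rangle\!\langle\!\langle#1\rvert}
\newcommand{\cp}{\leq_{\mathrm{cp}}}
\newcommand{\nin}[1]{\lVert#1\rVert_{\mathrm{in}}}
\newcommand{\neqm}[1]{\lVert#1\rVert_{\mathrm{eq}}}
\allowdisplaybreaks

\begin{document}

\title{Irreversibility of Thermodynamic Control with Quantum Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

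\begin{abstract}
When a controller feeds quantum side information back to a system, the work needed to convert one state into another is asymptotically given by a conditional free energy, and all of it can be recovered.  We show that this reversibility fails for the control operations themselves.  We consider finite-dimensional memoryless operations and implementations that obey Kelvin's principle exactly, so that the feedback supplies information but no work.  We derive a regularized formula for the asymptotic work cost of every such operation.  We compare it with the work extractable from the operation, which is the largest increase in conditional free energy that the operation can cause.  The two agree when the feedback is classical, but they can differ as soon as the feedback is one qubit.  With $N$ qubits of feedback, the extractable work can be arbitrarily small while the cost is that of erasing $2N-O(\sqrt N)$ bits, which is the largest possible gap to leading order.  The gap persists for every choice of free operations that obeys the second law with quantum feedback.
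\end{abstract}

\maketitle

\textbf{\textit{Introduction}}---Maxwell's demon trades information for work, and Landauer's principle fixes the exchange rate~\cite{landauer,bennett}.  For a system controlled through feedback from a memory, the trade is summarized by the second law with feedback~\cite{sagawa,parrondo},
\begin{align}
	\langle W\rangle&\geq\Delta F_{\mathrm{sys}}+\beta^{-1}\Delta I. \label{eq:law}
\end{align}
Here $\langle W\rangle$ is the work invested, $\beta$ the inverse temperature, $F_{\mathrm{sys}}$ the free energy of the system, and $I$ its mutual information with the memory.  The right-hand side is the change in a \emph{conditional free energy}.  Ji, Gour, and Wilde~\cite{jgw} extended Eq.~\eqref{eq:law} to quantum memories~\cite{delrio} whose content is fed back coherently~\cite{lloyd}.  They also showed that it is attained whenever many copies of one state are converted into many copies of another.  For states, thermodynamics with quantum feedback is therefore reversible.

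A controller, however, is specified by the operation it performs.  It must act correctly on every input and preserve the correlations that the operation prescribes~\cite{fdor,faistrenner}.  Without feedback, this stronger demand calls for no new law.  Faist, Berta, and Brand\~ao~\cite{fbb1,fbb2} proved that the asymptotic work cost of a quantum channel is its \emph{thermodynamic capacity}, the largest increase in free energy that it can cause.  The same amount of work can be extracted from the channel~\cite{navascues}.  The study of logical processes with quantum feedback was left open in Ref.~\cite{jgw}.  Since the theory is reversible for states with feedback and for processes without it, one would expect it to be reversible for processes with feedback.

In this paper, we show that it is not.  We work with finite-dimensional memoryless control operations in the framework of Ref.~\cite{jgw}, where Kelvin's principle is imposed exactly.  Their extractable work is what Eq.~\eqref{eq:law} suggests (Proposition~\ref{prop:yield}).  Their asymptotic cost is given by a different, regularized formula (Theorem~\ref{thm:cost}).  The two coincide for classical feedback and differ by at most $2\beta^{-1}\ln2$ per qubit of feedback in general (Proposition~\ref{prop:bounds}).  Our main result, Theorem~\ref{thm:gap}, is that one qubit suffices to separate them, and that operations yielding arbitrarily little work attain the largest possible gap to leading order.  The constructions are given in the Appendices and the proofs in the Supplemental Material (SM).

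This has two physical implications.  First, Eq.~\eqref{eq:law} can miss almost the entire cost of a coherent controller, even when it is maximized over all inputs and all side information.  The missing cost is proportional to the number of runs.  Second, information thermodynamics rests on distinguishing a source of information from a source of work.  For classical feedback, this distinction can be enforced at no asymptotic cost.  For quantum feedback, it cannot.

Entanglement manipulation is likewise irreversible under all nonentangling operations~\cite{lamiregula}, but there the irreversibility is already present for states.  Badhani and Das~\cite{badhani} proved reversibility for one-way-signaling channels with trivial Hamiltonians in another theory of conditional athermality.  In their theory the free channels thermalize the system, and the identity channel is the unit of resource.  In ours, as in Refs.~\cite{jgw,fbb1}, the identity is free and the resource is work stored in a battery.

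\textbf{\textit{Framework}}---All registers are finite dimensional.  A system $S$ has a full-rank Gibbs state $\gamma_S$, and the Gibbs state of a composite system is the product of those of its parts.  Memories carry no Hamiltonian.  For a system $S$ and a memory $M$, we write
\begin{align}
	f(S|M)_\rho&:=D(\rho_{SM}\|\gamma_S\otimes\rho_M) \notag\\
	&=-H(S|M)_\rho-\tr[\rho_S\ln\gamma_S],
\end{align}
with $D$ the Umegaki relative entropy.  Thus $\beta^{-1}f$ is the conditional free energy in excess of its equilibrium value.

In a feedback-control scheme, the controller processes its memory, sends a part $L$ of it (the \emph{link}) to the system, and applies a channel $\ch F_{SL\to S'}$.  Work is charged only for this last step.  We call any channel $\ch F_{SL\to S'}$, together with the Gibbs states $\gamma_S$ and $\gamma'_{S'}$, a \emph{control operation}.  It obeys \emph{Kelvin's principle} if no state of an uncorrelated link can disturb equilibrium:
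\begin{align}
	\ch F_{SL\to S'}[\gamma_S\otimes(\cdot)_L]&=\gamma'_{S'}\tr[\cdot]. \label{eq:kelvin}
\end{align}
Schemes whose control operation obeys Eq.~\eqref{eq:kelvin} are the \emph{quantum-feedback-assisted Gibbs-preserving operations (QFGOs)} of Ref.~\cite{jgw}.  They are free, and they never increase $f$.  A battery is a system $S_0$ with a trivial Hamiltonian, which stores work $\beta^{-1}\ln|S_0|$ in the state $\pr0$.

We associate two amounts of work with a control operation $\ch F$.  A channel $\ch K_{S_0SL\to S_1S'}$ that obeys Kelvin's principle \emph{implements} $\ch F$ with error $\varepsilon$ if
\begin{align}
	\tfrac12\big\lVert\ch K[\pr0_{S_0}\otimes\cdot\,]-\pr0_{S_1}\otimes\ch F[\cdot]\big\rVert_\diamond&\leq\varepsilon. \label{eq:implement}
\end{align}
The \emph{work cost} $W^\varepsilon(\ch F)$ is the infimum of $\beta^{-1}\ln(|S_0|/|S_1|)$ over all such implementations.

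In the opposite direction, an extraction protocol starts from a battery $\pr0_{S_0}$ and uses $\ch F$ a total of $n$ times, with arbitrary QFGOs before, between, and after the uses.  Each use acts on a part $S$ of the current system and a part $L$ of the current memory.  The protocol must end within trace distance $\varepsilon_n$ of a battery $\pr0_{S_1}$.  The \emph{extractable work} $W_{\mathrm{extr}}(\ch F)$ is the supremum of $\liminf_n(\beta n)^{-1}\ln(|S_1|/|S_0|)$ over sequences of protocols with $\varepsilon_n\to0$ and $\ln|S_0|=O(n)$.

\textbf{\textit{Work extraction from a control operation}}---The reversibility of state conversion determines the extractable work.  One prepares many copies of an input, applies $\ch F$, and converts the outputs back into work.  This standard argument~\cite{bhls,navascues} gives the following.

\begin{proposition}
\label{prop:yield}
For every control operation $\ch F$, we have $W_{\mathrm{extr}}(\ch F)=\beta^{-1}T(\ch F)$, where
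\begin{align}
	T(\ch F)&:=\sup_{M,\,\rho_{SLM}}\big\{f(S'|M)_{\ch F[\rho]}-f(S|LM)_\rho\big\}. \label{eq:T}
\end{align}
\end{proposition}

Here $M$ is a memory of any finite dimension that the controller retains.  We call the difference in Eq.~\eqref{eq:T} the \emph{gain} of $\ch F$ on $\rho$.  The quantity $\beta^{-1}T(\ch F)$ is the strongest lower bound on the cost of $\ch F$ obtained by applying Eq.~\eqref{eq:law} to its inputs and outputs.

\textbf{\textit{Work cost of a control operation}}---Let $J_{SLS'}$ be the unnormalized Choi operator of $\ch F$, taken in a product basis that diagonalizes $\gamma_S$.  Call a pair of positive definite operators $(\sigma_{SL},\tau_{LS'})$ \emph{admissible} if $\tr\sigma=\tr[\tau(\1_L\otimes\gamma'_{S'})]=1$.  Set
\begin{align}
	\hat\sigma&:=\sigma_{SL}\otimes\1_{S'}, & \hat\tau&:=\gamma_S\otimes\tau_{LS'},
\end{align}
and define
\begin{align}
	\Gamma(\ch F)&:=\sup_{\sigma,\tau}\tr\big[J\hat\sigma^{\frac12}\ln\big(\hat\sigma^{-\frac12}\hat\tau\hat\sigma^{-\frac12}\big)\hat\sigma^{\frac12}\big], \label{eq:Gamma}
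\end{align}
with the supremum over admissible pairs.  The operator multiplying $J$ is the relative operator entropy~\cite{belavkin,fujii}.

\begin{theorem}
\label{thm:cost}
For every control operation $\ch F$ and every $\varepsilon\in(0,1)$,
\begin{align}
	\lim_{n\to\infty}\tfrac1nW^\varepsilon(\ch F^{\otimes n})&=\beta^{-1}C(\ch F),
\end{align}
where
\begin{align}
	C(\ch F)&:=\lim_{n\to\infty}\tfrac1n\Gamma(\ch F^{\otimes n})\geq\Gamma(\ch F).
\end{align}
\end{theorem}

If all operators are diagonal, Eq.~\eqref{eq:Gamma} reduces to the largest increase in free energy.  In general, $\sigma$ and $\tau$ both act on the link, and they need not commute or come from a common state.  Any discrepancy between $C$ and $T$ is due to the link, in the following sense.

\begin{proposition}
\label{prop:bounds}
For every control operation $\ch F$,
\begin{align}
	T(\ch F)\leq C(\ch F)\leq T(\ch F)+2\ln|L|. \label{eq:bounds}
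\end{align}
If the feedback is classical, i.e., $\ch F[\cdot]=\sum_l\ch F_l[\bra l_L\cdot\ket l_L]$ for an orthonormal basis of $L$ and channels $\ch F_l$ from $S$ to $S'$, then $C(\ch F)=T(\ch F)$.
\end{proposition}

The upper bound and the classical case follow from the theorem of Faist, Berta, and Brand\~ao~\cite{fbb2}.

\textbf{\textit{Irreversibility with quantum feedback}}---Our main result is that the first inequality in Eq.~\eqref{eq:bounds} can be strict for the smallest quantum link, and that the second is sharp to leading order.

\begin{theorem}
\label{thm:gap}
There exist control operations with the following properties.
\begin{itemize}
	\item[(i)] The system $S$ is one bit, the link is one qubit, the output is classical, and $C(\ch F)>T(\ch F)$.
	\item[(ii)] For any given $\delta>0$: the link is two qubits, $T(\ch F)\leq\delta$, and $C(\ch F)\geq\ln(9/5)$.
	\item[(iii)] For any given $\delta>0$ and $N\geq17$: the link is $N$ qubits, $T(\ch F)\leq\delta$, and
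	\begin{align}
		C(\ch F)&\geq\big(2N-4\sqrt N-5\big)\ln2.
	\end{align}
\end{itemize}
In (ii) and (iii), only the Hamiltonians depend on $\delta$.  Moreover, if $c$ is the stated lower bound on $C(\ch F)$, then for all $n\geq1$ and $\varepsilon\in[0,1)$,
\begin{align}
	\beta W^\varepsilon(\ch F^{\otimes n})&\geq nc+\ln(1-\varepsilon). \label{eq:finite}
\end{align}
\end{theorem}

The operations are described in Appendices~B and C.  Together with Eq.~\eqref{eq:bounds}, the theorem shows that the supremum of $C-T$ over all control operations with an $N$-qubit link is $2N\ln2-O(\sqrt N)$.  One cannot take $\delta=0$, since $T(\ch F)=0$ implies Kelvin's principle and hence $C(\ch F)=0$.

The proof of Eq.~\eqref{eq:finite} tests the implementation on $n$ copies of one known input, together with a reference system.  The cost is therefore not caused by ignorance of the input.  In the corresponding task without feedback, the cost is the change in free energy on that input~\cite{faistrenner}.

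\textbf{\textit{Independence of the choice of free operations}}---One might hope to restore reversibility by enlarging the set of QFGOs, for instance by letting the system signal to the memory.  Consider any set of bipartite channels that obey the second law with quantum feedback, meaning that they never increase $f$, even when acting on parts of a larger system and memory.  The proof of $\beta W_{\mathrm{extr}}\leq T$ uses only this property.  Such a channel also maps states with $f=0$ to states with $f=0$, so it obeys Eq.~\eqref{eq:kelvin} once the output memory is discarded.  The asymptotic cost thus remains at least $\beta^{-1}C$, and the gap persists.

Theorem~\ref{thm:gap} is consistent with ordinary thermodynamics.  If the link is counted as part of the system, $\ch F$ can be implemented at a rate of at most $\beta^{-1}T(\ch F)$~\cite{fbb2}.  When $C>T$, such an implementation must use some states of the link as fuel.  Our lower bounds on the rate are unchanged if Eq.~\eqref{eq:kelvin} is relaxed to an inequality between completely positive maps with a factor $e^{o(n)}$ on the right.  We make no claim for a relaxation to an additive error.

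\textbf{\textit{Example}}---The two-qubit operation in Theorem~\ref{thm:gap}(ii) illustrates the mechanism.  The system stores one of the $30$ signed nonidentity two-qubit Pauli operators.  The controller checks that the link lies in the $+1$ eigenspace of this operator.  If so, it measures the link in one of the three stabilizer bases that diagonalize the operator, chosen at random.  It records which of the $60$ stabilizer states it found and discards the Pauli operator.

Suppose that the system is in equilibrium and the link is in a stabilizer state $v$.  The check then succeeds and gives the record $v$ with probability $\frac3{30}\cdot\frac13=\frac1{30}$, which is twice the equilibrium weight of that record.  To obey Kelvin's principle, the device must therefore draw $\beta^{-1}\ln2$ from a battery.  We show that neither approximation nor acting on many copies lowers this rate.

A user who wants this work back faces two competing demands.  The link must be correlated with the system in order to pass the check, and the retained memory must predict the outcome of the measurement.  Meeting both gives the link and the memory information about the Pauli operator, which is wasted when the operator is discarded.  We prove that the gain on inputs that pass the check is at most $\ln(10/9)$, whatever the size of the memory.  To remove any benefit from other inputs, the device takes an energy deposit and refunds it only if the check succeeds.  Withholding $\beta^{-1}\ln(10/9)$ from the refund leaves an arbitrarily small gain and a cost of at least $\beta^{-1}\ln(9/5)$.

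\textbf{\textit{Discussion}}---Under Kelvin's principle, the conditional free energy governs the asymptotic conversion of states and the work extractable from a control operation.  It governs the cost of the operation when the feedback is classical.  For coherent feedback, the cost is the quantity $C$, which can exceed the extractable work by almost two bits per qubit of feedback.

Several questions remain.  First, we do not know whether the regularization in Theorem~\ref{thm:cost} can be replaced by a convex program of fixed size.  Second, our one-qubit gap is small, and we do not know whether $C/T$ is unbounded for one-qubit links.  Third, our lower bounds apply to every implementation that obeys Kelvin's principle, but our optimal implementations are general QFGOs.  Restricting them to energy-conserving dynamics could raise the cost further.

\begin{thebibliography}{99}
\bibitem{landauer} R. Landauer, IBM J. Res. Dev. \textbf{5}, 183 (1961).
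\bibitem{bennett} C. H. Bennett, Int. J. Theor. Phys. \textbf{21}, 905 (1982).
\bibitem{sagawa} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{100}, 080403 (2008).
\bibitem{parrondo} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. \textbf{11}, 131 (2015).
\bibitem{jgw} K. Ji, G. Gour, and M. M. Wilde, Fundamental limits for thermodynamic control with quantum feedback, arXiv:2503.09012.
\bibitem{delrio} L. del Rio, J. \AA berg, R. Renner, O. Dahlsten, and V. Vedral, Nature \textbf{474}, 61 (2011).
\bibitem{lloyd} S. Lloyd, Phys. Rev. A \textbf{62}, 022108 (2000).
\bibitem{fdor} P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, Nat. Commun. \textbf{6}, 7669 (2015).
\bibitem{faistrenner} P. Faist and R. Renner, Phys. Rev. X \textbf{8}, 021011 (2018).
\bibitem{fbb1} P. Faist, M. Berta, and F. Brand\~ao, Phys. Rev. Lett. \textbf{122}, 200601 (2019).
\bibitem{fbb2} P. Faist, M. Berta, and F. G. S. L. Brand\~ao, Commun. Math. Phys. \textbf{384}, 1709 (2021), arXiv:1911.05563.
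\bibitem{navascues} M. Navascu\'es and L. P. Garc\'ia-Pintos, Phys. Rev. Lett. \textbf{115}, 010405 (2015).
\bibitem{lamiregula} L. Lami and B. Regula, Nat. Phys. \textbf{19}, 184 (2023).
\bibitem{badhani} H. Badhani and S. Das, Conditional channel entropy sets fundamental limits on thermodynamic quantum information processing, arXiv:2604.01217.
\bibitem{bhls} C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, IEEE Trans. Inf. Theory \textbf{49}, 1895 (2003).
\bibitem{belavkin} V. P. Belavkin and P. Staszewski, Ann. Inst. Henri Poincar\'e A \textbf{37}, 51 (1982).
\bibitem{fujii} J. I. Fujii and E. Kamei, Math. Japon. \textbf{34}, 341 (1989).
\bibitem{siddhu} V. Siddhu, Nat. Commun. \textbf{12}, 5750 (2021).
\bibitem{gottesman} D. Gottesman, Stabilizer codes and quantum error correction, arXiv:quant-ph/9705052.
\bibitem{winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
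\bibitem{frenkel} P. E. Frenkel, Quantum \textbf{7}, 1102 (2023).
\bibitem{hirche} C. Hirche and M. Tomamichel, Commun. Math. Phys. \textbf{405}, 208 (2024).
\bibitem{anderson} W. N. Anderson, Jr. and R. J. Duffin, J. Math. Anal. Appl. \textbf{26}, 576 (1969).
\bibitem{hayashi} M. Hayashi and H. Yamasaki, Generalized quantum Stein's lemma and second law of quantum resource theories, arXiv:2408.02722.
\bibitem{gao} M. Gao, Z. Ji, and C. Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.
\bibitem{wang} J. Wang and Y. Yang, Continuity of regularized channel R\'enyi divergences, arXiv:2609.28635.
\end{thebibliography}

\onecolumngrid
\begin{center}
\textbf{\large Appendices}
\end{center}
\twocolumngrid

\textbf{\textit{Appendix~A: Implementing a control operation}}---We write $\ch A\cp\ch B$ if $\ch B-\ch A$ is completely positive.  For $t>0$, call a completely positive, trace-nonincreasing map $\ch A_{SL\to S'}$ \emph{$t$-bounded} if
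\begin{align}
	\ch A[\gamma_S\otimes(\cdot)_L]&\cp t\,\gamma'_{S'}\tr[\cdot].
\end{align}
The following lemma eliminates the batteries.  It adapts constructions from Ref.~\cite{faistrenner} and Ref.~\cite[Appendix~C]{jgw}.

\begin{lemma}
\label{lem:battery}
(a) If $\ch K_{S_0SL\to S_1S'}$ obeys Kelvin's principle, then $\ch A[\cdot]:=\bra0_{S_1}\ch K[\pr0_{S_0}\otimes\cdot\,]\ket0_{S_1}$ is $(|S_0|/|S_1|)$-bounded.

(b) If $\ch A$ is $t$-bounded and $\lVert\ch A-\ch F\rVert_\diamond\leq\varepsilon$, then $\ch F$ can be implemented with error $\varepsilon$, $|S_0|=\lceil t\rceil+1$, and $|S_1|=1$.
\end{lemma}

\begin{proof}
Part (a) follows from $\pr0_{S_0}\leq\1_{S_0}$ and Eq.~\eqref{eq:kelvin} for $\ch K$.  For (b), let $\ch A'[\cdot]:=\ch A[\cdot]+\gamma'\tr[(\1-\ch A^\dagger[\1])\,\cdot\,]$.  This is a $(t+1)$-bounded channel, and $\frac12\lVert\ch A'-\ch F\rVert_\diamond\leq\varepsilon$.  Let $\ch K$ measure the battery.  On outcome $0$ it applies $\ch A'$.  Otherwise it discards $S$ and applies the channel
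\begin{align}
	\frac{|S_0|\,\gamma'\tr[\cdot]-\ch A'[\gamma\otimes\cdot\,]}{|S_0|-1}
\end{align}
to $L$.  Averaging over a uniform battery gives Eq.~\eqref{eq:kelvin}.
\end{proof}

\textbf{\textit{Appendix~B: An irreversible one-qubit controller}}---Let $S$ be a bit $s=\pm1$ with a trivial Hamiltonian, and let $L$ be a qubit with Pauli operators $\mathsf X$ and $\mathsf Z$.  The operation reads $s$ and makes a fair random choice between two actions:
\begin{itemize}
	\item[(1)] measure $L$ with the effects $\frac12(\1+\frac y2\mathsf X)$, $y=\pm1$, and output $(1,y)$;
	\item[(2)] measure $s\mathsf Z$ on $L$, obtaining $b=\pm1$, and output $(2,b)$.
\end{itemize}
For a parameter $\nu>0$, the four outputs have Gibbs weights
\begin{align}
	\gamma'(1,y)&=1/Z_\nu, & \gamma'(2,b)&=e^{-b\nu}/Z_\nu,
\end{align}
where $Z_\nu=2+2\cosh\nu$.  The first action rewards a memory that can predict $\mathsf X$.  The second rewards a correlation between $s$ and $\mathsf Z$.  When $\mathsf X$ is almost perfectly predictable, the free energy needed for such a correlation has a logarithmic singularity, of the kind exploited for quantum capacities in Ref.~\cite{siddhu}.  The objective in Eq.~\eqref{eq:Gamma} stays smooth at the relevant point.  As a result, $C>T$ for all sufficiently small $\nu$.

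\textbf{\textit{Appendix~C: Controllers with a nearly maximal gap}}---Let $L$ consist of $N$ qubits.  Label its Pauli operators $\mathsf P_g$, up to phase, by the vectors $g$ of the symplectic space $\mathbb F_2^{2N}$~\cite{gottesman}.  For a subspace $K$, let
\begin{align}
	\ch D_K[\cdot]&:=\frac1{|K|}\sum_{g\in K}\mathsf P_g(\cdot)\mathsf P_g^\dagger.
\end{align}
If $K$ is isotropic of dimension $i$, these operators commute.  They then have $2^i$ joint eigenprojections of rank $2^{N-i}$, called the \emph{codes} of $K$, and $\ch D_K$ is the pinching by these codes.  A code determines its subspace.

Fix integers $\ell,j\geq1$ with $\ell+j\leq N$, and set
\begin{align}
	r&:=2^{N-\ell}, & k&:=2^{N-\ell-j}.
\end{align}
The system $S$ has a basis labeled by the codes $P$ of all $\ell$-dimensional isotropic subspaces; we write $G(P)$ for the subspace of $P$.  The output $S'$ consists of $N$ qubits and a register labeled by the $(\ell+j)$-dimensional isotropic subspaces $K$.  Both $S$ and $S'$ have trivial Hamiltonians.  Define
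\begin{align}
	\Pi&:=\sum_P\pr P_S\otimes P_L, \\
	\ch P[\cdot]&:=\sum_P\E_{K\supset G(P)}\pr K\otimes\ch D_K\big[P\bra P_S\cdot\ket P_SP\big],
\end{align}
where $K$ is uniform among those containing $G(P)$.  Thus $\ch P$ checks that the link lies in the code $P$ and measures $j$ further random stabilizers.  It hands the link and the name of $K$ to the system and discards the name of $P$.

Finally, we add a deposit.  Let $D$ and $D'$ be two-level systems whose levels $\ket1$ have Gibbs weights $\kappa$ and $\kappa':=e^\theta\kappa<1$, respectively, where $\theta\geq0$.  The control operation from $DSL$ to $D'S'$ is
\begin{align}
	\ch F[\cdot]&:=\pr1_{D'}\otimes\ch P[\bra1_D\cdot\ket1_D] \notag\\
	&\quad+\pr0_{D'}\otimes\gamma'_{S'}\tr[(\1-\pr1_D\otimes\Pi)\,\cdot\,]. \label{eq:deposit}
\end{align}
For Theorem~\ref{thm:gap}(ii), we take $N=2$, $\ell=j=1$, and $\theta=\ln(10/9)$.  For Theorem~\ref{thm:gap}(iii), we take $\ell=\lfloor\sqrt N\rfloor$, $j=2\ell+5$, and $\theta=0$; note that $\ell+j\leq N$ when $N\geq17$.  In both cases, $\kappa$ is chosen small enough for the given $\delta$.

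\onecolumngrid
\clearpage
\setcounter{equation}{0}
\setcounter{theorem}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\begin{center}
\textbf{\large Supplemental Material: Irreversibility of Thermodynamic Control with Quantum Feedback}
\end{center}

\section{Conditional free energy}

We use the following standard properties.  The function $f$ is additive on tensor products and nonnegative, and it vanishes exactly on the states $\gamma_S\otimes\rho_M$.  By data processing, it does not increase under QFGOs~\cite{jgw}.  In particular, it does not increase when part of the memory is discarded or when a system is dephased in an eigenbasis of its Gibbs state.  It obeys the chain rule
\begin{align}
	f(S\tilde S|M)&=f(\tilde S|M)+f(S|\tilde SM). \label{eq:chain}
\end{align}
If $\frac12\lVert\rho-\rho'\rVert_1\leq\varepsilon\leq1$, the Alicki--Fannes--Winter inequality~\cite{winter} gives
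\begin{align}
	\big|f(S|M)_\rho-f(S|M)_{\rho'}\big|&\leq\Delta_S(\varepsilon):=\varepsilon\big(2\ln|S|+\lVert\ln\gamma_S\rVert_\infty\big)+(1+\varepsilon)\,h\Big(\frac\varepsilon{1+\varepsilon}\Big), \label{eq:afw}
\end{align}
where $h$ is the binary entropy.  This bound does not depend on $M$.

We also need Frenkel's formula~\cite{frenkel}.  For positive semidefinite matrices $A$ and $B$,
\begin{align}
	D(A\|B)&=\tr[A-B]+\int_{-\infty}^\infty\frac{\tr[((1-t)A+tB)_-]}{|t|(t-1)^2}\,dt, \label{eq:frenkel}
\end{align}
where $(\cdot)_\pm$ denote the positive and negative parts.  It transfers scalar inequalities to mixtures of two quantum states, as follows (see also Ref.~\cite{hirche}).

\begin{lemma}[Classical model for a pair of states]
\label{lem:model}
Let $\rho$ and $\xi$ be states with $\rho\leq\Lambda\xi$.  There is a random variable $X\in[0,\Lambda]$ with $\E X=1$ and $\E|X-1|=\lVert\rho-\xi\rVert_1$ such that, for all $a\in[0,1]$ and $b\in[0,1)$,
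\begin{align}
	D\big(a\rho+(1-a)\xi\,\big\|\,b\rho+(1-b)\xi\big)&=\E\Big[(aX+1-a)\ln\frac{aX+1-a}{bX+1-b}\Big].
\end{align}
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\tr[(\rho-\lambda\xi)_+]$ is convex, equals $1-\lambda$ for $\lambda\leq0$, and vanishes for $\lambda\geq\Lambda$.  Its distributional second derivative is therefore a probability measure on $[0,\Lambda]$.  If $X$ has this law, then $\tr[(\rho-\lambda\xi)_+]=\E(X-\lambda)_+$ for all $\lambda$, and in particular $\E X=1$.  By homogeneity and the identity $Y=Y_+-Y_-$, we get $\tr[(u\rho+v\xi)_\pm]=\E(uX+v)_\pm$ for all real $u$ and $v$.  This gives the trace norm.  For the relative entropy, apply Eq.~\eqref{eq:frenkel} to the matrices and to the scalars, and use Tonelli's theorem.
\end{proof}

\section{Extractable work}

This section proves Proposition~\ref{prop:yield}.

\begin{proof}[Proof of achievability]
Fix $\rho_{SLM}$.  By the asymptotic part of Ref.~\cite[Theorem~2]{jgw}, there are subnormalized states $\tau_n$, states $\sigma_n$ on $L^nM^n$, and numbers $t_n$ with
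\begin{align}
	\tau_n\leq t_n\gamma^{\otimes n}\otimes\sigma_n,\qquad\tr_{S^n}\tau_n\leq\sigma_n,\qquad\lVert\tau_n-\rho^{\otimes n}\rVert_1\to0,\qquad\tfrac1n\ln t_n\to f(S|LM)_\rho.
\end{align}
The state $\tau_n+\gamma^{\otimes n}\otimes(\sigma_n-\tr_{S^n}\tau_n)$ also approaches $\rho^{\otimes n}$.  It has marginal $\sigma_n$ and is at most $(t_n+1)\gamma^{\otimes n}\otimes\sigma_n$.  The QFGO of Ref.~\cite[Appendix~C]{jgw} therefore prepares it from a battery of dimension $\lceil t_n\rceil+1$.  Now apply $\ch F^{\otimes n}$.  By Ref.~\cite[Theorem~3 and Appendix~D]{jgw}, a QFGO using a further two-level battery converts $\ch F[\rho]^{\otimes n}$, with vanishing error, into a battery with $\ln|S_1|=nf(S'|M)_{\ch F[\rho]}-o(n)$.  The errors add, and the initial battery has $\ln|S_0|=O(n)$.  Hence $\beta W_{\mathrm{extr}}(\ch F)$ is at least the gain on $\rho$.
\end{proof}

\begin{proof}[Proof of optimality]
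Consider one use of $\ch F$, with the rest of the system denoted by $\tilde S$ and the rest of the memory by $M$.  By Eq.~\eqref{eq:chain}, it changes $f$ by
\begin{align}
	\big[f(S'|\tilde SM)-f(S|L\tilde SM)\big]+\big[f(\tilde S|M)-f(\tilde S|LM)\big].
\end{align}
The first bracket is at most $T(\ch F)$, and the second is nonpositive.  The QFGOs do not increase $f$.  Thus the final battery has $f\leq\ln|S_0|+nT(\ch F)$.  By Fano's inequality, it also has $f\geq(1-\varepsilon_n)\ln|S_1|-\ln2$.  Since $\varepsilon_n\to0$ and $\ln|S_0|=O(n)$, we get $\ln(|S_1|/|S_0|)\leq nT(\ch F)+o(n)$.
\end{proof}

\section{Work cost}

\subsection{Trading accuracy against work}

For an operator $A$ on $SLS'$, define
\begin{align}
	\nin A^2&:=\lVert\tr_{S'}[AA^\dagger]\rVert_\infty=\sup_\sigma\tr[A^\dagger\hat\sigma A], \\
	\neqm A^2&:=\big\lVert\gamma'^{-\frac12}\tr_S[\gamma_SAA^\dagger]\gamma'^{-\frac12}\big\rVert_\infty=\sup_\tau\tr[A^\dagger\hat\tau A],
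\end{align}
with $\sigma$ and $\tau$ normalized as in an admissible pair.  Both are norms, and both are multiplicative under tensor products.  The map with Choi operator $AA^\dagger$ is $t$-bounded exactly when $\nin A\leq1$ and $\neqm A^2\leq t$.  Its output on a purification of $\sigma^\top$ is $\hat\sigma^{1/2}AA^\dagger\hat\sigma^{1/2}$.

Let $V:=J^{1/2}$, so that $\nin V=1$.  For $t>0$, define
\begin{align}
	\Theta(t)&:=\min_A\big\{\nin{V-A}^2+t^{-1}\neqm A^2\big\}\leq1.
\end{align}
For an admissible pair, let $\zeta$ be the outcome of measuring $\ln(\hat\sigma^{-1/2}\hat\tau\hat\sigma^{-1/2})$ in the state $\hat\sigma^{1/2}J\hat\sigma^{1/2}$.  Then $\Gamma(\ch F)=\sup_{\sigma,\tau}\E\zeta$.

\begin{lemma}
\label{lem:dual}
For every admissible pair and $t>0$,
\begin{align}
	\min_A\big\{\tr[(V-A)^\dagger\hat\sigma(V-A)]+t^{-1}\tr[A^\dagger\hat\tau A]\big\}&=\E\frac{e^\zeta}{t+e^\zeta}. \label{eq:parallel}
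\end{align}
The supremum of this quantity over admissible pairs is $\Theta(t)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:parallel} is the variational formula for the parallel sum~\cite{anderson}.  Explicitly, put $B=\hat\sigma^{1/2}A$, $B_0=\hat\sigma^{1/2}V$, and $R=\hat\sigma^{-1/2}\hat\tau\hat\sigma^{-1/2}$.  The objective is $\lVert B_0-B\rVert_2^2+t^{-1}\tr[B^\dagger RB]$.  It is minimized at $B=t(t+R)^{-1}B_0$, with value $\tr[B_0^\dagger R(t+R)^{-1}B_0]$.

The objective is convex in $A$ and affine in $(\sigma,\tau)$, and the closure of the set of admissible pairs is compact and convex.  By Sion's minimax theorem, $\Theta(t)$ is the maximum of the left-hand side of Eq.~\eqref{eq:parallel} over that closure.  This side is finite and concave in $(\sigma,\tau)$, so it has the same supremum over the relative interior.
\end{proof}

\subsection{A sharp threshold}

Write $\Theta_n$ for the function $\Theta$ of $\ch F^{\otimes n}$, and set
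\begin{align}
	w_*&:=\inf\{w\in\mathbb R\colon\Theta_n(e^{nw})\to0\}.
\end{align}
Taking $A=V^{\otimes n}$ shows that $w_*\leq\ln\neqm V^2$.  The pair $\sigma=\gamma_S\otimes\1_L/|L|$, $\tau=\1_{LS'}/|L|$ has $\zeta=0$, as do its tensor powers.  Hence $w_*\geq0$ and $\Gamma(\ch F^{\otimes n})\geq0$.

In the next lemma, we combine a cheap, rough approximation with an expensive, accurate one in order to lower the rate.  This strategy goes back to Hayashi and Yamasaki~\cite{hayashi}.  Approximations of Stinespring dilations in operator norm are also used in recent proofs of the strong converse for channel discrimination~\cite{gao,wang}.

\begin{lemma}
\label{lem:threshold}
If $w<w_*$, then $\Theta_n(e^{nw})\to1$.
\end{lemma}

\begin{proof}
Suppose instead that $\Theta_n(e^{nw})\leq q^2$ for some $q\in(0,1)$ and infinitely many $n$.  We choose constants in the following order.  Fix $p\in(q,1)$ and $\lambda:=(1-p)/4$.  Fix $\alpha\in(0,1)$ with $\lambda^{-\alpha}(1+p)/2<1$.  Fix $c\geq\max\{w_*+1,\ln\neqm V^2\}$ and $\delta\in(0,1)$ with $\delta(1+c)<\alpha(w_*-w)/2$.  Finally, fix $\eta>0$ with $2\eta\leq p-q$ and $4\eta^\delta<1$.

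There are arbitrarily large $n$ for which we can find operators $A_1$ and $B$ with
\begin{align}
	\nin{V^{\otimes n}-A_1}\leq q,\quad\neqm{A_1}\leq e^{nw/2},\qquad\nin{V^{\otimes n}-B}\leq\eta,\quad\neqm B\leq e^{n(w_*+\delta)/2}.
\end{align}
Fix such an $n$ with $(\ln36)/n<\alpha(w_*-w)/2$.  Put $A_2:=B-A_1$ and $A_3:=V^{\otimes n}-B$.  Then $V^{\otimes n}=A_1+A_2+A_3$, and
\begin{align}
	\nin{A_1}\leq2,\quad\nin{A_2}\leq q+\eta,\quad\nin{A_3}\leq\eta,\qquad\neqm{A_2}\leq2e^{n(w_*+\delta)/2},\quad\neqm{A_3}\leq2e^{nc/2}.
\end{align}
Expand $(A_1+A_2+A_3)^{\otimes m}$.  Let $A^{(m)}$ be the sum of the terms with at least $\alpha m$ factors $A_1$ and at most $\delta m$ factors $A_3$.  To bound the two kinds of omitted terms, weight each factor $A_1$ by $\lambda$, or each factor $A_3$ by $1/\eta$, respectively.  This gives
\begin{align}
	\nin{V^{\otimes nm}-A^{(m)}}&\leq\lambda^{-\alpha m}(2\lambda+p)^m+\eta^{\delta m}4^m\to0\qquad(m\to\infty).
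\end{align}
There are at most $3^m$ retained terms, so
\begin{align}
	\neqm{A^{(m)}}^2&\leq36^m\exp\big(nm[w_*+\delta-\alpha(w_*-w)+\delta c]\big)=:e^{nmw'},
\end{align}
and $w'<w_*$ by the choice of constants.  For block lengths not divisible by $n$, append fewer than $n$ exact copies of $V$.  This leaves the error unchanged and multiplies $\neqm\cdot$ by a bounded factor.  Hence $\Theta_{n'}(e^{n'w''})\to0$ as $n'\to\infty$ for every $w''>w'$, contradicting the definition of $w_*$.
\end{proof}

\subsection{Asymptotic cost}

We prove Theorem~\ref{thm:cost} by showing that $\frac\beta nW^\varepsilon(\ch F^{\otimes n})$ and $\frac1n\Gamma(\ch F^{\otimes n})$ both converge to $w_*$.

\begin{proof}[Proof of achievability]
Let $w>w_*$ and $\eta:=\Theta_n(e^{nw})^{1/2}$, which tends to zero.  Choose $A$ with $\nin{V^{\otimes n}-A}\leq\eta$ and $\neqm A^2\leq e^{nw}$.  Then $A':=A/(1+\eta)$ satisfies $\nin{A'}\leq1$ and $\nin{V^{\otimes n}-A'}\leq2\eta$.  The map $\ch A$ with Choi operator $A'A'^\dagger$ is $e^{nw}$-bounded.  By the Cauchy--Schwarz inequality on each purified input, $\lVert\ch A-\ch F^{\otimes n}\rVert_\diamond\leq4\eta$.  Lemma~\ref{lem:battery}(b) gives an implementation with vanishing error, $|S_1|=1$, and $\ln|S_0|\leq nw+\ln3$.
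\end{proof}

\begin{proof}[Proof of optimality]
Consider an implementation of $\ch F^{\otimes n}$ with error $\varepsilon$ and $t_0:=|S_0|/|S_1|$.  Let $\tilde J$ be the Choi operator of the $t_0$-bounded map from Lemma~\ref{lem:battery}(a).  Fix an admissible pair for $\ch F^{\otimes n}$.  On a purification of $\sigma^\top$, the actual and ideal outputs have root fidelity at least $1-\varepsilon$.  The ideal battery is pure, so this root fidelity equals $\lVert V^{\otimes n}\hat\sigma\tilde J^{1/2}\rVert_1$.  Thus $\operatorname{Re}\tr[V^{\otimes n}\hat\sigma\tilde J^{1/2}U]\geq1-\varepsilon$ for some unitary $U$.  Insert $A=(1-\varepsilon)\tilde J^{1/2}U$ in Eq.~\eqref{eq:parallel} and take the supremum over pairs to obtain
\begin{align}
	\Theta_n(t)&\leq1-(1-\varepsilon)^2+t_0/t.
\end{align}
For $w<w_*$, Lemma~\ref{lem:threshold} now gives $t_0\geq e^{nw}[(1-\varepsilon)^2-o(1)]$, uniformly over implementations.
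\end{proof}

\begin{proof}[Proof of the formula]
Fix an admissible pair for $\ch F^{\otimes n}$ and let $nw<\E\zeta$.  For the $m$th tensor power of the pair, the measurement outcome is a sum of $m$ independent copies of $\zeta$.  By the law of large numbers and Lemma~\ref{lem:dual}, $\Theta_{nm}(e^{nmw})\to1$, so $w\leq w_*$.  Therefore $\Gamma(\ch F^{\otimes n})\leq nw_*$ for every $n$.

For the reverse inequality, we may assume $w_*>0$.  Let $0<w<w_*$ and $t=e^{nw}$.  By Lemmas~\ref{lem:dual} and \ref{lem:threshold}, there are admissible pairs for $\ch F^{\otimes n}$ along which Eq.~\eqref{eq:parallel} tends to $1$.  Replace $\tau$ by $\tau':=\frac12(\tau+\1/|L|^n)$, and call the new outcome $\zeta'$.  Since $\hat\tau'/(t/2)\geq\hat\tau/t$, the left-hand side of Eq.~\eqref{eq:parallel} shows that $\E[e^{\zeta'}/(t/2+e^{\zeta'})]\to1$.  Hence $\Pr[\zeta'\geq nw-\ln2]\to1$.  Also, $\hat\tau'\geq e^{-c'n}\1\geq e^{-c'n}\hat\sigma$ for a constant $c'$ depending only on $\gamma_S$ and $|L|$, so $\zeta'\geq-c'n$ always.  It follows that $\Gamma(\ch F^{\otimes n})\geq\E\zeta'\geq nw-o(n)$.
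\end{proof}

\subsection{Comparison with the extractable work}

We use the following theorem~\cite[Sec.~6]{fbb2}.  Let $\ch E$ be a channel with full-rank input and output Gibbs states $\gamma$ and $\gamma'$, and let
\begin{align}
	T_0(\ch E)&:=\max_\rho\{D(\ch E[\rho]\|\gamma')-D(\rho\|\gamma)\}\geq0.
\end{align}
For all $\varepsilon,\delta>0$ and all large $n$, there is a completely positive, trace-nonincreasing map $\ch A$ with
\begin{align}
	\lVert\ch A-\ch E^{\otimes n}\rVert_\diamond\leq\varepsilon,\qquad\ch A[\gamma^{\otimes n}]\leq e^{n(T_0(\ch E)+\delta)}\gamma'^{\otimes n}. \label{eq:fbb}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
For $w>C(\ch F)$, apply the implementations constructed above to $\rho_{SLM}^{\otimes n}$.  Monotonicity of $f$ and Eq.~\eqref{eq:afw} give $nf(S'|M)_{\ch F[\rho]}\leq nf(S|LM)_\rho+nw+o(n)$.  Thus $T\leq C$.

Next, regard $\ch F$ as a channel with input Gibbs state $\gamma_S\otimes\1_L/|L|$.  Since $D(\rho_{SL}\|\gamma_S\otimes\1_L/|L|)\geq f(S|L)_\rho$, we have $T_0(\ch F)\leq T(\ch F)$.  In dimension $d$, we have $\mathrm{id}\cp d^2(\1/d)\tr[\cdot]$.  The map in Eq.~\eqref{eq:fbb} is therefore $|L|^{2n}e^{n(T(\ch F)+\delta)}$-bounded.  Lemma~\ref{lem:battery}(b) gives $C\leq T+2\ln|L|$.

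For classical feedback, let $T_1:=\max_lT_0(\ch F_l)$.  The inputs $\rho_S\otimes\pr l_L$ show that $T(\ch F)\geq T_1$.  To approximate $\ch F^{\otimes n}$, measure the $n$ links and group the systems by outcome.  On each group that is large enough, use Eq.~\eqref{eq:fbb} for $\ch F_l$ with error $\varepsilon/|L|$.  On the other groups, which have bounded size, use $\ch F_l$ itself.  The resulting map is within $\varepsilon$ of $\ch F^{\otimes n}$ and is $O(e^{n(T_1+\delta)})$-bounded.  Hence $C(\ch F)\leq T_1\leq T(\ch F)$.
\end{proof}

\section{Irreversibility}

\subsection{One qubit}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Let $\ch F$ be the operation of Appendix~B.  Set $c_\nu:=\ln(Z_\nu/4)$ and $d_0:=\frac34\ln\frac32+\frac14\ln\frac12>0$.

We first bound $T(\ch F)$.  Dephasing $S$ leaves the output unchanged and does not increase $f(S|LM)$, so we may assume that $S$ is classical in $\rho_{SLM}$.  Put
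\begin{align}
	\chi:=f(S|LM)=\ln2-H(s|LM),\qquad m:=\langle s\mathsf Z\rangle_\rho,\qquad v:=\lVert\tr_L[\mathsf X\rho_{LM}]\rVert_1\in[0,1].
\end{align}
The output has
\begin{align}
	f(S'|M)&=c_\nu+\tfrac12[\ln2-H(y|M)]+\tfrac12[\ln2-H(b|M)]+\tfrac12\nu m, \label{eq:qubit-out}
\end{align}
where each entropy is evaluated for the corresponding action.  We need three estimates.

First, $b$ and $s$ determine each other given the outcome of $\mathsf Z$.  By data processing, $H(b|M)\geq H(s|LM)$, i.e., $\ln2-H(b|M)\leq\chi$.

Second, let $\omega$ be the joint state of $M$ and the outcome of a sharp measurement of $\mathsf X$, and let $\xi:=\frac\12\otimes\rho_M$.  Then $\omega\leq2\xi$, $\lVert\omega-\xi\rVert_1=v$, and $\ln2-H(y|M)=D(\frac12(\omega+\xi)\|\xi)$.  By Lemma~\ref{lem:model}, this equals $\E[\frac{1+X}2\ln\frac{1+X}2]$, where $X\in[0,2]$ and $\E(X-1)_\pm=v/2$.  Bounding the convex integrand by its chords on $[0,1]$ and $[1,2]$ gives $\ln2-H(y|M)\leq d_0v$.

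Third, choose a Hermitian unitary $O$ on $M$ with $\langle\mathsf X\otimes O\rangle_\rho=v$.  The Hermitian unitaries $\mathsf X\otimes O$ and $\mathsf Z\otimes\1$ anticommute, so they are the Pauli $x$ and $z$ operators of a qubit subsystem $E$ of $LM$.  We have $\chi\geq\ln2-H(s|E)$.  The right-hand side is convex in the state.  It is invariant under transposing $E$, and under flipping $s$ while conjugating $E$ by its $x$ operator.  Averaging over these symmetries makes $s$ uniform and gives $E$ the Bloch vector $(v,0,sm)$.  A qubit whose Bloch vector has squared length $u$ has entropy $\ln2-\sum_{i\geq1}u^i/(2i(2i-1))$.  Hence
\begin{align}
	\chi&\geq\sum_{i\geq1}\frac{(v^2+m^2)^i-v^{2i}}{2i(2i-1)}\geq\frac{m^2}2\alpha(v),\qquad\alpha(v):=\sum_{i\geq1}\frac{v^{2i-2}}{2i-1}.
\end{align}
The function $\alpha$ increases from $1$ to $\infty$ on $[0,1)$.  If $v=1$, then $m=0$, and we read $1/\alpha(1)$ as $0$.  Substituting the three estimates into Eq.~\eqref{eq:qubit-out}, subtracting $\chi$, and maximizing over $m$ gives
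\begin{align}
	T(\ch F)&\leq c_\nu+\frac12\sup_{v\in[0,1]}\Big\{d_0v+\frac{\nu^2}{2\alpha(v)}\Big\}=c_\nu+\frac{d_0}2+o(\nu^2)\qquad(\nu\to0). \label{eq:qubit-T}
\end{align}
To see the last equality, fix $v_0<1$.  For $v\leq v_0$, the expression in braces is at most $d_0$ once $\nu^2\leq2d_0(1-v_0)$.  For $v\geq v_0$, it is at most $d_0+\nu^2/(2\alpha(v_0))$, and $\alpha(v_0)$ can be made arbitrarily large.

We now bound $C(\ch F)$.  The Choi operator is block diagonal in $s$ and $s'$, with blocks $J_{s,(1,y)}=\frac14(\1+\frac y2\mathsf X)$ and $J_{s,(2,b)}=\frac14(\1+bs\mathsf Z)$.  For $|\mu|<1$, let $p_s:=\1+s\mu\mathsf Z$, $q_{(1,y)}:=\1+\frac y2\mathsf X$, and $q_{(2,b)}:=\1$.  The pair
\begin{align}
	\sigma=\sum_s\pr s\otimes\frac{p_s}4,\qquad\tau=\sum_{s'}\frac{q_{s'}}{8\gamma'(s')}\otimes\pr{s'}
\end{align}
is admissible.  Its value in Eq.~\eqref{eq:Gamma} is $c_\nu+\frac12\nu\mu+\frac12\psi(\mu)$, where
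\begin{align}
	\psi(\mu)&:=\frac12\sum_{s,s'}\tr\big[J_{s,s'}\,p_s^{\frac12}\ln\big(p_s^{-\frac12}q_{s'}p_s^{-\frac12}\big)p_s^{\frac12}\big].
\end{align}
The function $\psi$ is smooth, does not depend on $\nu$, and has $\psi(0)=d_0$.  It is even, because after summing over $b$ the summand depends on $s$ only through $s\mu$.  Hence there is a constant $c\geq1$ with $\psi(\mu)\geq d_0-c\mu^2$ for $|\mu|\leq\frac12$.  For $\nu\leq1$, the choice $\mu=\nu/(2c)$ and Theorem~\ref{thm:cost} give
\begin{align}
	C(\ch F)\geq\Gamma(\ch F)\geq c_\nu+\frac{d_0}2+\frac{\nu^2}{8c}.
\end{align}
This exceeds the bound in Eq.~\eqref{eq:qubit-T} for all sufficiently small $\nu>0$.
\end{proof}

\subsection{Cost of the stabilizer controller}

From now on we use the notation of Appendix~C, and $\ch F$ is the operation in Eq.~\eqref{eq:deposit}.

\begin{lemma}
\label{lem:cost}
For all $n\geq1$ and $\varepsilon\in[0,1)$, we have $\beta W^\varepsilon(\ch F^{\otimes n})\geq n[\ln(rk)-\theta]+\ln(1-\varepsilon)$.
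\end{lemma}

\begin{proof}
Let $M$ be a copy of $L$, and write $\kk B:=\sum_iB\ket i\otimes\ket i_M$ for an operator $B$ on $N$ qubits.  On $D'S'M$, define the projection
\begin{align}
	\Omega&:=\pr1_{D'}\otimes\sum_K\pr K\otimes\sum_{Q\text{ code of }K}\frac{\pp Q}k.
\end{align}
Let $\Omega_P\leq\Omega$ be the sum of the terms with $Q\leq P$.  Each $K$ has $2^N/k$ codes, so
\begin{align}
	\tr[\Omega(\gamma_{D'}\otimes\gamma'_{S'}\otimes\1_M)]&=\kappa'/k. \label{eq:weight}
\end{align}
Consider the input $e_P\otimes\pp P/r$, where $e_P:=\pr1_D\otimes\pr P_S$.  For $K\supset G(P)$, the operator $\ch D_K[\pp P]$ is the sum of $\pp Q$ over the codes $Q\leq P$ of $K$.  The ideal output therefore passes the test $\Omega_P$ with certainty.

Take an implementation of $\ch F^{\otimes n}$ with error $\varepsilon$ and $t=|S_0|/|S_1|$, and let $\ch A$ be the map from Lemma~\ref{lem:battery}(a).  For a sequence $\mathbf P=(P_1,\dots,P_n)$, write $e_{\mathbf P}$, $\kk{\mathbf P}$, and $\Omega_{\mathbf P}$ for the tensor products.  Then
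\begin{align}
	(1-\varepsilon)r^n&\leq\tr\big[\Omega_{\mathbf P}\,\ch A[e_{\mathbf P}\otimes\pp{\mathbf P}]\big]=\tr\big[\Omega_{\mathbf P}\,\ch A[e_{\mathbf P}\otimes\pp\1^{\otimes n}]\big]\leq\tr\big[\Omega^{\otimes n}\ch A[e_{\mathbf P}\otimes\pp\1^{\otimes n}]\big].
\end{align}
For the equality, note that $\kk P=P_M^\top\kk\1$, that $\ch A$ does not act on $M$, and that $P_M^\top\kk Q=\kk{QP}=\kk Q$ whenever $Q\leq P$.

Now average over uniform $\mathbf P$.  The average of $e_P$ is at most $\kappa^{-1}\gamma_D\otimes\gamma_S$.  Since $\ch A$ is $t$-bounded,
\begin{align}
	\ch A\big[(\gamma_D\otimes\gamma_S\otimes\pp\1)^{\otimes n}\big]&\leq t(\gamma_{D'}\otimes\gamma'_{S'}\otimes\1_M)^{\otimes n}.
\end{align}
With Eq.~\eqref{eq:weight}, this gives $(1-\varepsilon)r^n\leq t(\kappa'/(\kappa k))^n=t(e^\theta/k)^n$.
\end{proof}

\subsection{Gain on inputs that pass the check}

The next lemma is the main estimate.  It holds for a retained memory of any size.

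\begin{lemma}
\label{lem:gain}
Set
\begin{align}
	\pi_0:=2^{-j},\qquad\pi_i:=\frac{2^\ell-2^{i-1}}{2^{\ell+j}-2^{i-1}}\quad(1\leq i\leq\ell),\qquad a_i:=\frac{r^2\pi_i-1}{r^2-1}.
\end{align}
Then $0\leq a_i\leq2^{-j}$.  For every state $\rho_{SLM}$ supported in $\Pi\otimes\1_M$, there is a random variable $X\in[0,r^2]$ with $\E X=1$ such that
\begin{align}
	f(S'|M)_{\ch P[\rho]}-f(S|LM)_\rho&\leq\E\Big[X\ln X-\sum_{i=0}^\ell X\ln\frac X{a_iX+1-a_i}\Big]. \label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Since $r\geq2^j$, we have $r^{-2}\leq2^{-j-1}\leq\pi_i\leq2^{-j}$, which gives the bounds on $a_i$.

Dephasing $S$ preserves the support condition and the output, and it does not increase $f(S|LM)$.  We may thus assume that $P$ is classical.  Let $G=G(P)$, and let $K\supset G$ be the random subspace chosen by $\ch P$.  Write $B:=LM$, let $\rho_G$ be the state of $B$ given $G$, and let $\bar\rho:=\E\rho_G$.  By the support condition,
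\begin{align}
	\mathsf P_g\rho_G\mathsf P_g^\dagger&=\rho_G\qquad\text{for all }g\in G. \label{eq:invariant}
\end{align}
Let $\omega$ be the joint state of $P$, $G$, $K$, and $B$ before $\ch D_K$ is applied, and let $\omega'_{KB}$ be the state afterwards.  Entropies refer to $\omega$ unless indicated otherwise.

\emph{Step 1: an identity for the gain.}  Let $n_G$ and $n_K$ be the numbers of isotropic subspaces of dimensions $\ell$ and $\ell+j$.  Each $G$ lies in the same number $u$ of subspaces $K$, each $K$ contains the same number $v$ of subspaces $G$, and $n_Gu=n_Kv$.  The codes of $G$ are mutually orthogonal, so $H(P|GB)=0$.  Hence
\begin{align}
	f(S|LM)_\rho&=\ell\ln2+\ln n_G-H(GB)+H(B), \\
	f(S'|M)_{\ch P[\rho]}&=N\ln2+\ln n_K-H(KB)_{\omega'}+H(M).
\end{align}
Since $\ch D_K$ is a pinching, $H(KB)_{\omega'}=H(KB)+D(\omega_{KB}\|\omega'_{KB})$.  Also, $H(GB)+\ln u=H(GKB)=H(KB)+H(G|KB)$.  The gain therefore equals
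\begin{align}
	\big[(N-\ell)\ln2-H(L|M)\big]-D(\omega_{KB}\|\omega'_{KB})-\big[\ln v-H(G|KB)\big]. \label{eq:three}
\end{align}
The second term is the loss due to measuring $K$, and the third is the loss due to forgetting $G$.  We compare all three terms with relative entropies between mixtures of $\bar\rho$ and
\begin{align}
	\xi&:=\E\,\ch D_{G^\perp}[\rho_G],
\end{align}
where $G^\perp$ is the symplectic complement of $G$.

\emph{Step 2: the first term.}  The subspace $G^\perp$ has index $2^\ell$ in $\mathbb F_2^{2N}$, and averaging over all Pauli operators fully depolarizes $L$.  Thus $\xi\leq2^{\ell-N}\1_L\otimes\bar\rho_M$.  By operator monotonicity of the logarithm,
\begin{align}
	(N-\ell)\ln2-H(L|M)=D(\bar\rho\|2^{\ell-N}\1_L\otimes\bar\rho_M)\leq D(\bar\rho\|\xi). \label{eq:first}
\end{align}

\emph{Step 3: random Pauli operators.}  Let $\bar\rho^\perp:=\E\,\mathsf P_g\rho_G\mathsf P_g^\dagger$, where $g$ is uniform on $G^\perp\setminus G$ given $G$.  Since $|G^\perp|/|G|=r^2$, Eq.~\eqref{eq:invariant} gives $\xi=r^{-2}\bar\rho+(1-r^{-2})\bar\rho^\perp$.  In particular, $\bar\rho\leq r^2\xi$.

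The symplectic group of $G^\perp/G$ is transitive on nonzero vectors.  Consequently, given $G$ and averaging over $K$, a uniform element of $K\setminus G$ is uniform on $G^\perp\setminus G$.  Suppose that, given $G$ and $K$, a random vector $g$ lies in $G$ with probability $\pi_i$ and is otherwise uniform on $K\setminus G$.  Then
\begin{align}
	\E\,\mathsf P_g\rho_G\mathsf P_g^\dagger=\pi_i\bar\rho+(1-\pi_i)\bar\rho^\perp=a_i\bar\rho+(1-a_i)\xi=:\xi_i. \label{eq:mixture}
\end{align}

\emph{Step 4: the second term.}  A uniform element of $K$ lies in $G$ with probability $\pi_0$, so $\omega'_B=\xi_0$.  Discarding $K$ gives
\begin{align}
	D(\omega_{KB}\|\omega'_{KB})&\geq D(\bar\rho\|\xi_0). \label{eq:second}
\end{align}

\emph{Step 5: the third term.}  Adjoin to $\omega$ a uniformly random ordered basis $g_1,\dots,g_\ell$ of $G$.  The number of linearly independent $\ell$-tuples in $K$ is $\prod_{i=1}^\ell(2^{\ell+j}-2^{i-1})$.  It is also $v$ times the number of ordered bases of $G$.  The chain rule for entropy gives
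\begin{align}
	\ln v-H(G|KB)&=\sum_{i=1}^\ell\big[\ln(2^{\ell+j}-2^{i-1})-H(g_i|g_1\cdots g_{i-1}KB)\big]=\sum_{i=1}^\ell D\big(\omega_{g_1\cdots g_iKB}\,\big\|\,\omega^{(i)}\big).
\end{align}
Here $\omega^{(i)}$ is obtained from $\omega_{g_1\cdots g_{i-1}KB}$ by drawing a fresh $g_i$ uniformly from $K\setminus\operatorname{span}(g_1,\dots,g_{i-1})$.

To both arguments of the $i$th relative entropy, apply $\mathsf P_{g_i}$ to $L$, controlled by $g_i$, and then discard all classical registers.  By Eq.~\eqref{eq:invariant}, the first argument becomes $\bar\rho$.  The fresh $g_i$ lies in $G$ with probability $\pi_i$ and is otherwise uniform on $K\setminus G$.  By Eq.~\eqref{eq:mixture}, the second argument becomes $\xi_i$.  Hence
\begin{align}
	\ln v-H(G|KB)&\geq\sum_{i=1}^\ell D(\bar\rho\|\xi_i). \label{eq:third}
\end{align}

By Eqs.~\eqref{eq:three}, \eqref{eq:first}, \eqref{eq:second}, and \eqref{eq:third}, the gain is at most $D(\bar\rho\|\xi)-\sum_{i=0}^\ell D(\bar\rho\|\xi_i)$.  Lemma~\ref{lem:model}, applied to $\bar\rho\leq r^2\xi$, turns this into Eq.~\eqref{eq:gain}.
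\end{proof}

\begin{lemma}
\label{lem:scalar}
For both choices of $(N,\ell,j,\theta)$ in Appendix~C, the right-hand side of Eq.~\eqref{eq:gain} is at most $\theta$.
\end{lemma}

\begin{proof}
For $N=2$ and $\ell=j=1$, we have $r^2=4$, $a_0=1/3$, and $a_1=1/9$.  Apply Jensen's inequality under the probability measure with density $X$, and use $\E X^2\leq4\,\E X=4$:
\begin{align}
	\E\Big[X\ln\frac{(X+2)(X+8)}{27X}\Big]\leq\ln\E\frac{(X+2)(X+8)}{27}\leq\ln\frac{4+10+16}{27}=\ln\frac{10}9.
\end{align}

Now let $\ell=\lfloor\sqrt N\rfloor$ and $j=2\ell+5$, and put $a:=2^{-j}$.  The function $b\mapsto\E[X\ln(X/(bX+1-b))]$ is convex and nonnegative on $[0,1]$ and vanishes at $b=1$, so it is nonincreasing.  We may therefore replace every $a_i$ by $a$.  Since $\E X=1$, it suffices to show that
\begin{align}
	\phi(x)&:=(\ell+1)\Big[x\ln\frac x{ax+1-a}-(1-a)(x-1)\Big]-\big[x\ln x-x+1\big]
\end{align}
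is nonnegative on $[0,r^2]$.  We have $\phi(1)=\phi'(1)=0$ and
\begin{align}
	x\phi''(x)&=\frac{(\ell+1)(1-a)^2}{(ax+1-a)^2}-1.
\end{align}
This expression decreases in $x$ and is positive at $x=1$.  Thus $\phi$ is convex, and hence nonnegative, on an interval $[0,x_*]$ with $x_*>1$, and it is concave beyond $x_*$.  It remains to check the endpoint $r^2$.  Using $r^{-2}\leq a$ and $1\leq2\ln2$, we find
\begin{align}
	r^{-2}\phi(r^2)\geq(\ell+1)\Big[\ln\frac1{2a}-1\Big]-\ln r^2\geq\big[(\ell+1)(j-3)-2N\big]\ln2=2\big[(\ell+1)^2-N\big]\ln2\geq0.
\end{align}
\end{proof}

\subsection{Gain on arbitrary inputs}

\begin{lemma}
\label{lem:deposit}
Suppose that $f(S'|M)_{\ch P[\rho]}-f(S|LM)_\rho\leq\theta$ for all $M$ and all states $\rho$ supported in $\Pi\otimes\1_M$.  Then $T(\ch F)\to0$ as $\kappa\to0$.
\end{lemma}

\begin{proof}
An equilibrium input shows that $T(\ch F)\geq0$.  For the upper bound, we may assume that the input is classical on $D$.  Let $q:=\Pr[D=1]$, let $\rho_1$ be the state of $SLM$ given $D=1$, and let $u:=1-\tr[\Pi\rho_1]$.  Then $q':=\Pr[D'=1]=q(1-u)$.  Put $\tilde\rho:=\Pi\rho_1\Pi/(1-u)$; if $u=1$, let $\tilde\rho$ be any state supported in $\Pi\otimes\1_M$.  By the gentle measurement lemma, $\frac12\lVert\tilde\rho-\rho_1\rVert_1\leq\sqrt u$.

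The chain rule, the nonnegativity of $f$, and the hypothesis give
\begin{align}
	f(DS|LM)&\geq f(D|M)+qf(S|LM)_{\rho_1}, \\
	f(D'S'|M)&=f(D'|M)+q'f(S'|M)_{\ch P[\tilde\rho]}\leq f(D'|M)+q'\theta+qf(S|LM)_{\tilde\rho}.
\end{align}
The classical bits $D$ and $D'$ differ with probability $qu$, so $H(D|M)\leq H(D'|M)+h(qu)$.  Since $\kappa'=e^\theta\kappa$,
\begin{align}
	f(D'|M)-f(D|M)&\leq h(qu)-qu\ln\frac1\kappa-q'\theta+\ln\frac1{1-\kappa'}.
\end{align}
For $x\in[0,1]$, we have $h(x)\leq x\ln(1/x)+x\leq\frac x2\ln(1/\kappa)+\sqrt\kappa$.  Combining these estimates with Eq.~\eqref{eq:afw} yields
\begin{align}
	T(\ch F)&\leq\sqrt\kappa+\ln\frac1{1-e^\theta\kappa}+\sup_{u\in[0,1]}\Big\{\Delta_S(\sqrt u)-\frac u2\ln\frac1\kappa\Big\}.
\end{align}
The function $\Delta_S$ is continuous, vanishes at $0$, and depends on neither $\kappa$ nor $M$.  The right-hand side therefore tends to zero with $\kappa$.
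\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii) and (iii)]
Take the parameters of Appendix~C.  By Lemmas~\ref{lem:gain}, \ref{lem:scalar}, and \ref{lem:deposit}, we have $T(\ch F)\leq\delta$ once $\kappa$ is small enough.  The parameter $\kappa$ enters only through the Hamiltonians of $D$ and $D'$.  In case (ii), $\ln(rk)-\theta=\ln2-\ln(10/9)=\ln(9/5)$.  In case (iii),
\begin{align}
	\ln(rk)-\theta=(2N-4\ell-5)\ln2\geq\big(2N-4\sqrt N-5\big)\ln2.
\end{align}
Lemma~\ref{lem:cost} gives Eq.~\eqref{eq:finite}.  Dividing by $n$ and applying Theorem~\ref{thm:cost} gives the lower bounds on $C(\ch F)$.
\end{proof}

\end{document}
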